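# A Short Convergence Proof for the Zeng–Lin–Yao Schemes for a Generalized Equilibrium Problem and Two Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Lin, and Yao proved that a hybrid proximal-point algorithm converges strongly to a common solution of a monotone generalized equilibrium problem and two maximal monotone inclusions in a uniformly smooth and uniformly convex Banach space. They assumed the existence of a common solution, control conditions on the parameters, and a continuity property of one family of resolvents. We give a short proof in which a single inequality handles all three stages of the algorithm. The continuity property is not needed, and two control conditions are relaxed. The same inequality gives their weak convergence theorem, in which the weights of the initial point are summable and the duality mapping is weakly sequentially continuous.

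## 1. Introduction

Throughout, $X$ is a uniformly smooth and uniformly convex real Banach space with dual $X^*$. The normalized duality mapping $J:X\to X^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Given a nonempty closed convex set $C\subset X$, a bifunction $f:C\times C\to\mathbb R$, and a mapping $A:C\to X^*$, we write $EP$ for the set of all $u\in C$ that solve the generalized equilibrium problem

$$F(u,y):=f(u,y)+\langle y-u,Au\rangle\ge 0,\quad \forall y\in C. \tag{1.1}$$

The usual conditions on $f$, which go back to Blum and Oettli [1], require that for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le 0$;
- (A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Hybrid methods make a proximal-type iteration converge strongly by projecting the initial point onto the intersection of two sets that contain every solution. The idea is due to Haugazeau [2]. It was applied to the proximal point algorithm by Solodov and Svaiter [3] and carried to Banach spaces in [4, 5]. For equilibrium problems, see [6, 7].

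Zeng, Lin, and Yao [8] considered two maximal monotone operators $T,\widetilde T:X\to2^{X^*}$ and the set

$$\Omega:=T^{-1}0\cap\widetilde T^{-1}0\cap EP .$$

Their main result [8, Theorem 3.2] is the strong convergence of a hybrid scheme to a point of $\Omega$. They also proved a weak convergence theorem [8, Theorem 4.2]. Related schemes appear in [9].

Our purpose is to prove both theorems by a much shorter argument. The three stages of the algorithm are instances of one elementary step. After the Lyapunov functional is normalized to vanish at the initial point, this step satisfies the single inequality (3.4). Composing that inequality over the stages shows that the algorithm is well defined. Summing it over the stages shows that weak cluster points lie in $\Omega$.

The proof in [8] estimates each stage separately. It uses Xu's inequality [10], a separate limiting argument for the bifunction, and the Kadec–Klee property. The first two tools also appear, for a related scheme, in the recent work of Uba [11]. We need none of the three.

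The most economical earlier approach known to us is the theory of strongly relatively nonexpansive sequences of Aoyama, Kohsaka, and Takahashi [12, 13]; see also [14]. It combines results on resolvents, on convex combinations, on compositions, and on hybrid projections. Convex combinations are handled there by a further uniform convexity lemma [14, Lemma 5.4]. The theory would also have to be adapted, because the stages in [8] need not fix the points of $\Omega$. Here Lemma 3.1 deals with the resolvents, the convex combinations, the compositions, and the initial point at once, and ordinary convexity suffices for the convex combinations.

Several ingredients are borrowed. The passage from a bifunction to a monotone operator is studied in [15]. Keeping the remainder term of the resolvent inequality in a relaxed step follows the one-operator argument of Kamimura, Kohsaka, and Takahashi [16]. Telescoping along a composition is the idea behind [12, 17], and the projection argument follows [3, 4]. Our contribution is the reduction of both schemes to (3.4).

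We quote only basic facts about $J$ and the two classical existence theorems that define the resolvents in the algorithms. All estimates and limiting arguments are proved below.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Our standing hypothesis is the following.

**Assumption A.** The space $X$ and the set $C$ are as in Section 1, $f$ satisfies (A1)–(A4), $A$ is monotone and continuous, $T$ and $\widetilde T$ are maximal monotone, and $\Omega\neq\emptyset$.

In [8] the mapping $A$ is inverse-strongly monotone; this enters through the definition of $K_r$ in [8, Proposition 2.10]. Such a mapping is monotone and Lipschitz, so it is covered.

The space $X$ is reflexive, $X^*$ is uniformly convex, and $J$ is a bijection whose inverse is the duality mapping of $X^*$. Moreover, $2J$ is the derivative of $\|\cdot\|^2$. These facts can be found in [18]. Following Alber [19], put

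$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

Since $\|y\|=\|Jy\|$, *the quantity $\phi(x,y)$ is a convex function of $Jy$.* The definition also gives

$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2, \tag{2.1}$$

$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle y-z,Jx-Jy\rangle . \tag{2.2}$$

The case $z=x$ of (2.2) reads

$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle. \tag{2.3}$$

**Lemma 2.1** (cf. [4, Proposition 2] and [14, (2.5)]). *For bounded sequences $\{a_n\}$ and $\{b_n\}$ in $X$,*

$$\phi(a_n,b_n)\to0\iff a_n-b_n\to0\iff Ja_n-Jb_n\to0 .$$

*Proof.* By (2.3), each of the last two conditions implies the first.

Suppose that $\phi(a_n,b_n)\to0$ but that $\|a_n-b_n\|\ge\eta>0$ along a subsequence. By (2.1), along a further subsequence $\|a_n\|$ and $\|b_n\|$ have a common limit $\rho$, necessarily positive. Then $\langle a_n,Jb_n\rangle\to\rho^2$, so the unit vectors $a_n'=a_n/\|a_n\|$ and $b_n'=b_n/\|b_n\|$ satisfy

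$$\|a_n'+b_n'\|\ge\langle a_n'+b_n',Jb_n\rangle/\|b_n\|\to2 .$$

Uniform convexity gives $a_n'-b_n'\to0$. Hence $a_n-b_n\to0$ along this subsequence, a contradiction.

Thus the first condition implies the second. The same argument in $X^*$, applied to the pair $(Jb_n,Ja_n)$, shows that it implies the third. □

We write $a_n\sim b_n$ when two bounded sequences satisfy these conditions. This is an equivalence relation. For constant sequences, the lemma and (2.3) give

$$\langle x-y,Jx-Jy\rangle\le0\implies x=y. \tag{2.4}$$

The function $\phi(\cdot,x)$ is strictly convex, weakly lower semicontinuous, and coercive. On a nonempty closed convex set $E$ it therefore has a unique minimizer, the generalized projection $\Pi_Ex$. The first-order condition for this minimum is

$$\langle \Pi_Ex-z,\;Jx-J\Pi_Ex\rangle\ge0,\quad\forall z\in E. \tag{2.5}$$

The algorithms are defined by means of two existence theorems. In both, $r>0$ and $x\in X$ are arbitrary.

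- (Rockafellar [20]) If $M:X\to2^{X^*}$ is maximal monotone, there is $a\in X$ with
$$(Jx-Ja)/r\in Ma. \tag{2.6}$$
- (Blum and Oettli [1]; see also [6]) If a bifunction $F$ on $C\times C$ satisfies (A1)–(A4), there is $a\in C$ with
$$F(a,y)+\tfrac1r\langle y-a,Ja-Jx\rangle\ge0,\quad\forall y\in C. \tag{2.7}$$

The bifunction $F$ of (1.1) inherits (A1)–(A4) from $f$, because $A$ is monotone and continuous. Define

$$Bu=\{u^*\in X^*:F(u,y)\ge\langle y-u,u^*\rangle\ \ \forall y\in C\}\quad(u\in C),$$

and $Bu=\emptyset$ for $u\notin C$. Then $B^{-1}0=EP$, and (2.7) is exactly (2.6) with $M=B$. The operator $B$ is monotone, since $u^*\in Bu$ and $v^*\in Bv$ imply

$$\langle u-v,u^*-v^*\rangle\ge-F(u,v)-F(v,u)\ge0 .$$

So (2.6) is solvable for each $M\in\{T,\widetilde T,B\}$. The solution is unique by monotonicity and (2.4). We denote it by $J_rx$, $\widetilde J_rx$, and $K_rx$, respectively.

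Part (i) of the next lemma is the resolvent inequality of Kohsaka and Takahashi [21]. Part (ii) uses the argument for the easy half of Minty's theorem [22].

**Lemma 2.2.** *Under Assumption A, let $M\in\{T,\widetilde T,B\}$ and $p\in X$.*

(i) *If $0\in Mp$ and (2.6) holds, then $\phi(p,a)+\phi(a,x)\le\phi(p,x)$.*

(ii) *$0\in Mp$ if and only if $\langle q-p,q^*\rangle\ge0$ whenever $q^*\in Mq$. In particular, $\Omega$ is closed and convex.*

*Proof.* (i) Monotonicity gives $\langle a-p,Jx-Ja\rangle\ge0$. Apply (2.2).

(ii) The condition is necessary by monotonicity. If it holds, use (2.6) with $x=p$ and $r=1$ to choose $q$ with $q^*:=Jp-Jq\in Mq$. Then $\langle q-p,Jp-Jq\rangle\ge0$, so $q=p$ by (2.4), and $0=q^*\in Mp$. □

## 3. Strong Convergence Theorem

Fix any $x_0\in X$, together with sequences $\{\alpha_n\},\{\beta_n\},\{\widetilde\alpha_n\},\{\widetilde\beta_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$. Both algorithms of [8] are built from $K_{r_n}$ and the mappings

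$$\begin{aligned}
P_nx&=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)(\beta_nJx+(1-\beta_n)JJ_{r_n}x)\big),\\
Q_nx&=J^{-1}\big(\widetilde\alpha_nJx+(1-\widetilde\alpha_n)J\widetilde J_{r_n}J^{-1}(\widetilde\beta_nJx_0+(1-\widetilde\beta_n)Jx)\big).
\end{aligned} \tag{3.1}$$

Set $\theta_n=(1-\alpha_n)\big(1-(1-\widetilde\alpha_n)\widetilde\beta_n\big)\in[0,1]$. Our control conditions are

$$\alpha_n\to0,\quad\widetilde\beta_n\to0,\quad\limsup_{n\to\infty}\beta_n<1,\quad\limsup_{n\to\infty}\widetilde\alpha_n<1,\quad\liminf_{n\to\infty}r_n>0. \tag{3.2}$$

**Lemma 3.1.** *Under Assumption A, let $p\in\Omega$. Let $\{S_n\}$ be either $\{K_{r_n}Q_nP_n\}$ or $\{Q_nK_{r_n}P_nK_{r_n}\}$.*

(i) *For all $x\in X$ and $n\ge0$,*
$$\phi(p,S_nx)\le(1-\theta_n)\phi(p,x_0)+\theta_n\phi(p,x).$$

(ii) *Suppose that (3.2) holds, that $\{x_n\}$ is bounded, and that $\phi(p,x_n)-\phi(p,S_nx_n)\to0$. Then every weak cluster point of $\{x_n\}$ lies in $\Omega$.*

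*Proof.* Each factor of $S_n$ takes an input $w$ to an output $y$ by the rule

$$Jv=\delta Jx_0+(1-\delta)Jw,\qquad \frac{Jv-Ja}{r_n}\in Ma,\qquad Jy=\varepsilon Jx_0+\lambda Ja+(1-\varepsilon-\lambda)Jw. \tag{3.3}$$

The data are as follows, and both combinations in (3.3) are convex.

| factor | $M$ | $\delta$ | $\varepsilon$ | $\lambda$ | $1-\varepsilon-\lambda\delta$ |
|---|---|---|---|---|---|
| $P_n$ | $T$ | $0$ | $\alpha_n$ | $(1-\alpha_n)(1-\beta_n)$ | $1-\alpha_n$ |
| $Q_n$ | $\widetilde T$ | $\widetilde\beta_n$ | $0$ | $1-\widetilde\alpha_n$ | $1-(1-\widetilde\alpha_n)\widetilde\beta_n$ |
| $K_{r_n}$ | $B$ | $0$ | $0$ | $1$ | $1$ |

Put $D(x)=\phi(p,x)-\phi(p,x_0)$. This is a convex function of $Jx$, and $D(x_0)=0$. Using Lemma 2.2(i) for the middle inequality, we get

$$D(v)\le(1-\delta)D(w),\qquad D(a)\le D(v)-\phi(a,v),\qquad D(y)\le\lambda D(a)+(1-\varepsilon-\lambda)D(w).$$

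Together these give

$$D(y)+\lambda\,\phi(a,v)\le(1-\varepsilon-\lambda\delta)\,D(w). \tag{3.4}$$

(i) The entries in the last column are nonnegative, and their product over the factors of $S_n$ is $\theta_n$. Hence (3.4) gives $D(S_nx)\le\theta_nD(x)$, which is the assertion.

(ii) Follow $x_n$ through the factors of $S_n$. At each of these three or four stages, (3.3) produces sequences $w_n,v_n,a_n,y_n$. By (3.2), the parameters satisfy $\delta_n\to0$, $\varepsilon_n\to0$, and $\liminf\lambda_n>0$. All the sequences are bounded, stage by stage, by (2.1), since $J$ preserves norms and $\phi(p,a_n)\le\phi(p,v_n)$. Thus (3.4) yields

$$0\le\lambda_n\phi(a_n,v_n)\le D(w_n)-D(y_n)+o(1).$$

The output of each stage is the input of the next. The right-hand sides therefore add up to $D(x_n)-D(S_nx_n)+o(1)$, which tends to $0$. So $a_n\sim v_n$ at every stage.

By Lemma 2.1, the first equation of (3.3) gives $v_n\sim w_n$, and the last one then gives $y_n\sim w_n$. Since the first input is $x_n$, it follows that $a_n\sim x_n$ at every stage. In addition,

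$$a_n^*:=(Jv_n-Ja_n)/r_n\in Ma_n,\qquad a_n^*\to0 .$$

Now let $x_{n_k}\rightharpoonup\hat x$. Then $a_{n_k}\rightharpoonup\hat x$, and whenever $q^*\in Mq$,

$$0\le\langle q-a_{n_k},q^*-a_{n_k}^*\rangle\to\langle q-\hat x,q^*\rangle .$$

By Lemma 2.2(ii), $0\in M\hat x$. Each of $T,\widetilde T,B$ occurs at some stage, so $\hat x\in\Omega$. □

**Theorem 3.2.** *Let Assumption A and (3.2) hold. Starting from $x_0\in X$, define for $n\ge0$*

$$\begin{aligned}
u_n&=K_{r_n}Q_nP_nx_n,\\
H_n&=\{z\in C:\phi(z,u_n)\le(1-\theta_n)\phi(z,x_0)+\theta_n\phi(z,x_n)\},\\
W_n&=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}&=\Pi_{H_n\cap W_n}x_0 .
\end{aligned} \tag{3.5}$$

*Then $\{x_n\}$ is well defined and converges strongly to $\Pi_\Omega x_0$.*

*Remark 3.3.* Scheme (3.5) is that of [8, Theorem 3.2]. In the notation used there, $\widetilde x_n=P_nx_n$ and $y_n=Q_n\widetilde x_n$, and the coefficients in $H_n$ are

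$$\begin{aligned}
1-\theta_n&=\alpha_n+\widetilde\beta_n-\alpha_n\widetilde\beta_n-\widetilde\alpha_n\widetilde\beta_n+\alpha_n\widetilde\alpha_n\widetilde\beta_n,\\
\theta_n&=(1-\alpha_n)(1-\widetilde\alpha_n)(1-\widetilde\beta_n)+\widetilde\alpha_n(1-\alpha_n).
\end{aligned}$$

The conditions $\liminf\beta_n(1-\beta_n)>0$ and $\liminf\widetilde\alpha_n(1-\widetilde\alpha_n)>0$ of [8] imply the two upper-limit conditions in (3.2), which also allow $\beta_n=\widetilde\alpha_n=0$. That theorem further assumes that $\widetilde J_{r_n}v_n-\widetilde J_{r_n}\widetilde x_n\to0$ whenever $v_n-\widetilde x_n\to0$. We do not need this assumption.

*Proof of Theorem 3.2.*

**Step 1.** *The sequence is well defined, and $\Omega\subset H_n\cap W_n$ for all $n$.*

The terms $\|z\|^2$ cancel in the inequality defining $H_n$. So $H_n$ and $W_n$ are cut out of $C$ by continuous affine inequalities, and they are closed and convex.

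We have $\Omega\subset C=W_0$. Suppose that $x_n$ is defined and $\Omega\subset W_n$. By Lemma 3.1(i), $\Omega\subset H_n$, so $x_{n+1}$ is defined. By (2.5), $H_n\cap W_n\subset W_{n+1}$, which completes the induction.

**Step 2.** *The sequence is bounded, and its weak cluster points lie in $\Omega$.*

Put $p=\Pi_\Omega x_0$. By (2.2),

$$\phi(z,x_n)+\phi(x_n,x_0)\le\phi(z,x_0),\quad\forall z\in W_n. \tag{3.6}$$

Taking $z=p$ shows that $\{\phi(x_n,x_0)\}$ is bounded, and hence so is $\{x_n\}$. Taking $z=x_{n+1}$ shows that $\phi(x_n,x_0)$ is nondecreasing, with a finite limit $\ell$, and that $\phi(x_{n+1},x_n)\to0$. Since $x_{n+1}\in H_n$ and $\theta_n\to1$,

$$\phi(x_{n+1},u_n)\le(1-\theta_n)\ell+\phi(x_{n+1},x_n)\to0 .$$

Thus $\{u_n\}$ is bounded by (2.1), and $u_n\sim x_{n+1}\sim x_n$. Consequently

$$\phi(p,x_n)-\phi(p,u_n)=\|x_n\|^2-\|u_n\|^2-2\langle p,Jx_n-Ju_n\rangle\to0,$$

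and Lemma 3.1(ii) applies.

**Step 3.** *The sequence converges strongly to $p$.*

By reflexivity and Step 2, $\{x_n\}$ has a weak cluster point $\hat x\in\Omega$. The definition of $p$ and weak lower semicontinuity give $\phi(p,x_0)\le\phi(\hat x,x_0)\le\ell$. Now (3.6) with $z=p$ yields

$$\phi(p,x_n)\le\ell-\phi(x_n,x_0)\to0 .$$

By Lemma 2.1, $x_n\to p$. □

## 4. Weak Convergence Theorem

The second algorithm of [8] has no projection step. In the notation (3.1), it is

$$x_{n+1}=Q_nK_{r_n}P_nK_{r_n}x_n,\quad n\ge0. \tag{4.1}$$

We first identify the candidate for its limit.

**Proposition 4.1.** *Let Assumption A hold, let $\sum_n(\alpha_n+\widetilde\beta_n)<\infty$, and define $\{x_n\}$ by (4.1). Then $\{x_n\}$ is bounded, $L(p):=\lim_n\phi(p,x_n)$ exists for each $p\in\Omega$, and $\{\Pi_\Omega x_n\}$ converges strongly. Its limit equals $\Pi_\Omega w$ whenever $Jw$ is a weak cluster point of $\{Jx_n\}$.*

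*Proof.* Since $1-\theta_n\le\alpha_n+\widetilde\beta_n$, the tails $\tau_n=\sum_{k\ge n}(1-\theta_k)$ are finite and tend to $0$. For $p\in\Omega$, Lemma 3.1(i) shows that $\phi(p,x_n)+\tau_n\phi(p,x_0)$ is nonincreasing. Hence $\{x_n\}$ is bounded, $L(p)$ exists, and

$$L(p)\le\phi(p,x_n)+\tau_n\phi(p,x_0),\quad\forall p\in\Omega,\ n\ge0. \tag{4.2}$$

Let $Jx_{n_k}\rightharpoonup Jw$. At least one such subsequence exists, because $X^*$ is reflexive and $J$ is onto. Put $z=\Pi_\Omega w$. Passing to the limit in (2.2) along this subsequence and using (2.5), we obtain

$$L(p)=\phi(p,z)+L(z)+2\langle z-p,Jw-Jz\rangle\ge\phi(p,z)+L(z),\quad\forall p\in\Omega. \tag{4.3}$$

The points $z_n=\Pi_\Omega x_n$ satisfy $\phi(z_n,x_n)\le\phi(z,x_n)$, so they form a bounded sequence. Taking $p=z_n$ in (4.2) and (4.3) gives

$$\phi(z_n,z)\le L(z_n)-L(z)\le\phi(z,x_n)-L(z)+\tau_n\phi(z_n,x_0)\to0 .$$

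By Lemma 2.1, $z_n\to z$. □

**Theorem 4.2.** *Let Assumption A and (3.2) hold, let $\sum_n(\alpha_n+\widetilde\beta_n)<\infty$, and let $J$ be weakly sequentially continuous. Then the sequence (4.1) converges weakly to $z=\lim_n\Pi_\Omega x_n\in\Omega$.*

*Proof.* By Proposition 4.1, $\{x_n\}$ is bounded and $\phi(p,x_n)-\phi(p,x_{n+1})\to0$ for $p\in\Omega$. Let $x_{n_k}\rightharpoonup w$. Then $w\in\Omega$ by Lemma 3.1(ii). Also $Jx_{n_k}\rightharpoonup Jw$, so Proposition 4.1 gives $z=\Pi_\Omega w=w$. Thus $z$ is the only weak cluster point of the bounded sequence $\{x_n\}$, and $x_n\rightharpoonup z$. □

*Remark 4.3.* These two results contain [8, Proposition 4.1 and Theorem 4.2]. The estimate (4.30) in [8] treats $\widetilde J_{r_n}$ as nonexpansive, a property established there only in Hilbert spaces. The present proof does not use it.
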